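\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\renewcommand\thetheorem{\arabic{section}.\arabic{theorem}}
\newcommand{\h}{^{\mathsf H}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Xs}{X^\star}
\newcommand{\Us}{U^\star}
\newcommand{\Vs}{V^\star}
\newcommand{\Un}{U^\natural}
\newcommand{\Bn}{B^\natural}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\phase}{\operatorname{phase}}
\newcommand{\tr}{\operatorname{tr}}
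\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{Dist}}
\newcommand{\matdist}{\operatorname{MatDist}}

\begin{document}
\title{Low Rank Phase Retrieval from Fourier Magnitudes\\ with Near-Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers Low Rank Phase Retrieval (LRPR) with coded diffraction measurements: recover an $n\times q$ matrix $\Xs$ of rank $r$ from $y_k=|FD_kWx_k^\star|$, $k=1,\dots,q$. Here $F$ consists of any $m$ rows of the discrete Fourier matrix, $D_k$ is a random phase mask (one per column), and $W$ is a fixed diagonal illumination pattern. Earlier recovery guarantees for LRPR need independent Gaussian measurement vectors, and order $nr^3$ of them. For incoherent and well-conditioned matrices, we prove the following up to logarithmic factors. With a two-level illumination pattern and $r\lesssim\sqrt{\min(n,q)}$, a polynomial time algorithm recovers $\Xs$ from $mq\gtrsim(n+q)r$ magnitudes. This matches the number of unknowns. With uniform illumination, $mq\gtrsim nr^2+qr$ suffices. The algorithm is a spectral initialization followed by projected gradient descent. Every iteration uses the same data, so the sample complexity does not depend on the desired accuracy. We also prove stability to additive noise.
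\end{abstract}

\section{Introduction}
In phase retrieval (PR), a signal of length $n$ must be found from the magnitudes of some of its linear projections. In optical and X-ray imaging these projections are Fourier coefficients. The standard tractable model for such systems is coded diffraction, in which the signal is multiplied by a random mask before its Fourier magnitudes are recorded \cite{cdp,gkk}. Guarantees for this model use several complete diffraction patterns of the same object, so the object has to stay still over several exposures.

A changing object offers only one exposure per frame. Low Rank Phase Retrieval (LRPR) \cite{vne,nnv,nv21} compensates by assuming that the frames form a low rank matrix. It was introduced for dynamic Fourier imaging and has been applied to it experimentally \cite{ptych}. Its theory, however, leaves two questions open. Can recovery be guaranteed with Fourier measurements in place of Gaussian ones? Can an efficient algorithm work with about as many measurements as there are unknowns? We give one acquisition scheme and one algorithm for which both answers are yes.

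\subsection{The Fourier LRPR Problem and Notation}
\subsubsection{The problem}
Let $\Xs\in\mathbb C^{n\times q}$ have rank $r$ and columns (frames) $x_k^\star$. We observe
\begin{equation}\label{model}
y_k:=|A_kWx_k^\star|,\qquad A_k:=FD_k,\qquad k\in[q]:=\{1,\dots,q\}.
\end{equation}
The matrices $F,D_k,W$ are known.
\begin{itemize}
\item $F$ is any deterministic $m\times n$ matrix with entries of modulus one and $FF\h=nI$. The main example is an arbitrary set of $m$ rows of the one- or two-dimensional DFT matrix, for instance the low frequencies that reach a small detector.
\item The masks $D_k$ are diagonal. All their diagonal entries are independent and uniform on the unit circle.
\item The illumination $W$ is diagonal and common to all frames. Given a design parameter $s\in(0,n]$, put each pixel in a \emph{bright set} $S$ independently with probability $s/n$. Let $\Pi$ be the coordinate projection onto $S$, and set
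\begin{equation}\label{Wdef}
W^2:=(1-\delta_0^2)\frac ns\,\Pi+\delta_0^2I ,
\end{equation}
with $\delta_0$ given in \eqref{consts}. Thus $\Ex W^2=I$, and $s=n$ gives uniform illumination, $W=I$.
\end{itemize}
Write the reduced SVD as $\Xs=\Us\Sigma^\star(\Vs)\h$. Let $\sigma$ be the smallest nonzero singular value, and let $\kappa$ be an upper bound on the condition number of $\Sigma^\star$. We use the incoherence condition familiar from matrix completion \cite{cr}. Its first half can be dropped if one fixed mask is added to the system (Corollary \ref{cor}).

\begin{assumption}[Incoherence]\label{incoh}
For some $\mu\ge1$, every row of $\Us$ has norm at most $\mu\sqrt{r/n}$, and every row of $\Vs$ has norm at most $\mu\sqrt{r/q}$.
\end{assumption}

\subsubsection{Notation}
We write $\imath=\sqrt{-1}$, $M\h$ for the conjugate transpose, $\overline M$ for the conjugate, $M_{j:}$ for row $j$, and $\langle M,M'\rangle=\tr(M\h M')$. Columns are denoted by the corresponding lower case letter. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_1$ is the sum of the entries' magnitudes. For a random matrix, $\|M\|_{L_p}:=(\Ex\|M\|^p)^{1/p}$. The functions $|\cdot|$, $(a)_+:=\max(a,0)$ and $\phase(u):=u/|u|$, with $\phase(0):=1$, act entrywise, as do squares of vectors. Each frame can be recovered only up to a phase, so we use
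\[
\dist(x,x'):=\min_{|\omega|=1}\|\omega x-x'\|,\qquad \matdist(X,X')^2:=\sum_k\dist(x_k,x_k')^2 .
\]
Throughout,
\begin{equation}\label{consts}
\ell:=\log(nq),\quad \delta:=c_1\ell^{-3},\quad \delta_0:=c_2\delta,\quad \eta:=c_3\ell^{-2},\quad L:=C_0\ell^{11}.
\end{equation}
Here $c_1,c_2,c_3$ are sufficiently small numerical constants, and $C_0$ is a sufficiently large one, chosen after them. The letters $C,c$ denote positive numerical constants that may change from line to line. They do not depend on $c_1,c_2,c_3,C_0$, except in the two theorems and in the last step of their proofs. An event holds \emph{w.h.p.} if its failure probability can be made at most $(nq)^{-a}$, for any fixed $a$, by adjusting constants. Polynomially many such events hold together w.h.p.

\subsection{Contributions, Existing Work, and Related Problems}
\subsubsection{Contributions}
Treat $\kappa,\mu$ as constants and ignore powers of $\ell$. We prove that $\Xs$ can be recovered in polynomial time from \eqref{model} when
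\[
m,s\gtrsim r,\qquad q\gtrsim r^2,\qquad mq\gtrsim nr+sr^2 .
\]
To our knowledge, this is the first recovery guarantee for LRPR from coded diffraction patterns. It needs one exposure per frame, and it holds for any fixed choice of detector pixels. With $s=n$, it improves the Gaussian guarantees of \cite{nv21,nv23} by a factor of $r$. With $s\approx n/r$, it improves them by a factor of $r^2$ and is order optimal. See Table \ref{tab}.

The main technical result is that projected gradient descent (GD) converges, with only about $(n+q)r$ measurements, once the \emph{largest} principal angle to the true subspace is small. This holds although the $m$ measurements of a frame share a single mask, and although all iterates depend on all masks.

\begin{table}[h]
\centering
\caption{Recovery guarantees for LRPR, omitting powers of $\kappa,\mu,\ell$. All rows also need $m\gtrsim r$. The accuracy is $\epsilon$.}\label{tab}
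\begin{tabular}{llll}
\toprule
&Measurements&$mq\gtrsim$&New data in each iteration\\
\midrule
\cite{nnv}&i.i.d.\ Gaussian&$nr^4\log(1/\epsilon)$&yes\\
\cite{nv21,nv23}&i.i.d.\ Gaussian&$nr^3+nr^2\log(1/\epsilon)$&yes\\
This paper&masked Fourier, $W=I$&$nr^2$&no\\
This paper ($r^2\lesssim n,q$)&masked Fourier, two-level $W$&$nr$&no\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Existing Work}
Vaswani, Nayer and Eldar \cite{vne} introduced LRPR. They analyzed a two-step spectral initialization, and showed that order $nr^2$ Gaussian measurements give a constant subspace error. Our initialization is a modification of theirs. The first complete guarantee is due to Nayer, Narayanamurthy and Vaswani \cite{nnv}. Nayer and Vaswani \cite{nv21} improved it to $nr^2(r+\log(1/\epsilon))$, and later obtained the same bound for a faster algorithm \cite{nv23}.

Our starting point is the discussion in \cite{nv21}. It argues, by analogy with matrix completion and sparse PR, that non-convex methods lose one factor of $r$ because each measurement involves a single column, and another because phases are missing. Model \eqref{model} has both features, and yet loses neither factor.

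\subsubsection{Related Problems}
For one static signal, the number of complete coded diffraction patterns has recently been reduced to order $\log n$ \cite{hl,cjwx}. These results do not apply frame by frame here, since a frame contributes only a part of one pattern. When phases are available, column-wise measurements of a low rank matrix have been handled by convex programs \cite{ar,sljr}. The random modulators of Ahmed and Romberg \cite{ar} are the closest linear analogue of \eqref{model}. In sparse PR, it is known that the quadratic sample complexity can be avoided with designed sensing vectors \cite{br} or for rapidly decaying signals \cite{jh}. Our bright set is in that spirit. It also resembles the seed in spatially coupled compressed sensing \cite{kmssz}.

Several of our tools come from other work. Row clipping in factored GD appears in \cite{cw}, and weighted amplitude losses in \cite{raf}. Lemma \ref{oneframe} iterates the Maurey--Pisier inequality \cite{pisier}, following the idea of \cite{aw}. Lemma \ref{peaks} uses chaining with Maurey's covering argument, as in \cite{rv,kmr}. A related uniform bound on submatrices of the coded diffraction operator is used for a single signal in \cite{hw}.

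\subsection{Organization}
Sec.~\ref{sec:main} gives the algorithm, the noise-free guarantee, and a discussion. Sec.~\ref{sec:proof} states the lemmas and proves the guarantee from them. Sec.~\ref{sec:noise} treats noise, and Sec.~\ref{sec:conc} concludes. The lemmas are proved in Appendix \ref{app:lemmas}, the initialization bound in Appendix \ref{app:init}, and the noisy guarantee in Appendix \ref{app:noise}.

\section{The algorithm and guarantee for noise-free Fourier LRPR}\label{sec:main}
\subsection{Seeded projected gradient descent}
Algorithm \ref{alg} estimates the illuminated matrix $Z:=W\Xs$ in the form $UB$, and then divides by $W$. It has three parts.

(1) Nearly all the energy of every vector in $\range(Z)$ lies on $S$. We therefore initialize $U$ by a spectral method on $S$ alone. A convex program then makes the estimate incoherent, with row bounds
\[
\beta_j:=\mu W_{jj}\sqrt{2r/n},\qquad j\in[n].
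\]

(2) Each $b_k$ is initialized by an $r$-dimensional spectral method. For this we use a subspace computed from the half of the frames that does not contain $k$.

(3) We run projected GD on all the data. The loss for one measurement $y$ with predicted field $u$ is $y^2(|u|-y)^2$, continued linearly in $|u|$ beyond $2y$. Its gradient is
\[
\psi(u,y):=2y^2\min(|u|-y,\;y)\phase(u).
\]
The weight $y^2$ makes the linearization of $\psi$ at the truth a polynomial in the mask.

The map $\cP_k$ is the Euclidean projection onto the convex set $\{b:\im((b_k^0)\h b)=0,\ \|b-b_k^0\|\le\delta\alpha_k\}$. To compute $\cP_U(U)$, start from $U-U^0$ and perform the following operations in order. Clip its singular values at $\delta$. Rescale each row $j$ whose norm exceeds $4\beta_j$ to that norm. Multiply on the left by $I-U^0(U^0)\h$. Finally, add $U^0$.

\begin{algorithm}[t]
\caption{Seeded projected GD for Fourier LRPR}\label{alg}
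\begin{algorithmic}[1]
\State Split $[q]$ into $\cI_1,\cI_2$ by independent fair coins. Set $\alpha_k=\|y_k\|/\sqrt m$ and $\Gamma^2=\sum_k\alpha_k^2$.
\For{$a=1,2$}
\State $\tilde U\gets$ top $r$ orthonormal eigenvectors of $Y^{(a)}=\frac1m\sum_{k\in\cI_a}\Pi A_k\h\diag(y_k^2)A_k\Pi$.
\State $\check U\gets$ a minimizer, to additive accuracy $\delta_0$, of $\|U-\tilde U\|$ subject to $\|U_{j:}\|\le\beta_j$ for all $j$.
\State $U^{(a)}\gets\check U(\check U\h\check U)^{-1/2}$.
\EndFor
\State $U^0\gets U^{(1)}$.
\For{$a=1,2$ and $k\in\cI_a$}
\State With $V=U^{(3-a)}$, let $g_k$ be a top unit eigenvector of $Y_k=\frac1m(A_kV)\h\diag(y_k^2)A_kV$.
\State $b_k^0\gets\alpha_k(U^0)\h Vg_k$.
\EndFor
\For{$t=0,1,2,\dots$}
\State $\hat X^t\gets W^{-1}U^tB^t$, and $\rho_k\gets\alpha_k^{-2}\psi(A_kU^tb_k^t,\,y_k)$ entrywise, $k\in[q]$.
\State $G_U\gets\frac1m\sum_kA_k\h\rho_k(b_k^t)\h$, and $G_B\gets$ the matrix with columns $\frac1m(A_kU^t)\h\rho_k$.
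\State $U^{t+1}\gets\cP_U(U^t-\eta\Gamma^{-2}G_U)$, and $b_k^{t+1}\gets\cP_k(b_k^t-\eta(G_B)_k)$, $k\in[q]$.
\EndFor
\end{algorithmic}
\end{algorithm}

If $\alpha_k=0$, we set $b_k^t=0$ and $\rho_k=0$. Zero frames are thus recovered exactly, and we omit them from all sums in the proofs.

\subsection{The guarantee}
\begin{theorem}[Noise-free measurements]\label{main}
Fix $F$, and fix $\Xs$ satisfying Assumption \ref{incoh}. Suppose that
\begin{equation}\label{conds}
m\ge L\mu^2r,\qquad L\kappa^2\mu^2r\le s\le n,\qquad mq\ge L\kappa^2\mu^2r\,\big(n+\kappa^2r(s+m)\big).
\end{equation}
Then, with probability at least $1-(nq)^{-10}$, the iterates of Algorithm \ref{alg} satisfy
\[
\matdist(\Xs,\hat X^t)\le C\sqrt r\,\exp\Big(-\frac{ct}{\kappa^2r\ell^2}\Big)\|\Xs\|_F\qquad\text{for all }t\ge0 .
\]
\end{theorem}
\begin{proof} See Sec.~\ref{sec:proof}. \end{proof}

Relative accuracy $\epsilon$ thus takes $O(\kappa^2r\ell^2\log(2r/\epsilon))$ iterations. When $F$ is a partial DFT, one iteration costs $O(nq(r+\log n))$ operations. The initialization consists of eigenvector computations and two semidefinite programs, and takes polynomial time.

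\begin{corollary}\label{cor}
The conclusion of Theorem \ref{main} holds in the following cases.
\begin{enumerate}
\item (Two-level illumination.) $s=n/(\kappa^2r)$, $\min(n,q)\ge2L\kappa^4\mu^2r^2$, and
\[
mq\ge4L\kappa^2\mu^2\,(n+q)\,r .
\]
\item (Uniform illumination.) $W=I$, $m\ge L\kappa^2\mu^2r$, and $mq\ge3L\kappa^4\mu^2nr^2$.
\end{enumerate}
Moreover, suppose that we observe $|FD_kWF_0D_0x_k^\star|$, where $F_0$ is the unitary DFT and $D_0$ is one more random mask, shared by all frames. Then no assumption on $\Us$ is needed, provided $\mu$ is replaced by $\max(\mu,C\sqrt\ell)$ and the failure probability is doubled.
\end{corollary}
\begin{proof}
Both cases satisfy \eqref{conds}. For the last statement, apply the theorem to $F_0D_0\Xs$ and undo the unitary map. The norm of a row of $F_0D_0\Us$ has second moment $r/n$, and is an $n^{-1/2}$-Lipschitz function of the mask entries. By fact (F3) in Appendix \ref{app:lemmas}, all these norms are at most $\sqrt{r/n}+C\sqrt{\ell/n}$ w.h.p.
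\end{proof}

\subsection{Discussion}
In this subsection we ignore $\kappa$, $\mu$ and powers of $\ell$.

\subsubsection{Discussion: Optimality}
The complex rank-$r$ matrices form a manifold of real dimension $2r(n+q-r)$. For $\mu,\kappa>1$, those satisfying our assumptions contain a nonempty open subset of it. Removing the $q$ column phases leaves $2r(n+q-r)-q$ real unknowns, and the intensities are $mq$ real polynomials. No method can therefore work with fewer than order $(n+q)r$ measurements. The first case of Corollary \ref{cor} attains this order.

\subsubsection{Discussion: Where the factors of $r$ are saved}
The analysis in \cite{nv21} needs the $\ell_2$ norm of the sines of all $r$ principal angles to be small after initialization. We need only the largest angle to be small. The map $\cP_U$ maintains this bound, while the error contracts in Frobenius norm. This lowers the cost of initialization from $nr^3$ to $nr^2$.

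The iterations in \cite{nv21} cost $nr^2$ because a scalar tail bound is combined with a net in $nr$ dimensions. We apply a matrix inequality to the problem linearized at the truth, which needs no net. We then bound the nonlinear terms uniformly, using a covering of the measurement space. This costs $nr$.

What remains is that the spectral matrix is quadratic in $\Xs$. Its eigengap is $1/r$ times its norm, so it needs $r^2$ measurements per pixel. With two-level illumination we pay this price on only $s$ pixels. The dim pixels are recovered by GD, at $r$ measurements each. The bright pixels are an unknown part of the object, so no reference signal is used, and the intensity contrast $n/(s\delta_0^2)$ is only of order $r$.

\subsubsection{Discussion: Limitations}
The optimal rate uses non-uniform illumination and $r\lesssim\sqrt{\min(n,q)}$. We make no claim that it is attainable with $W=I$ or with i.i.d.\ Gaussian vectors. The condition $q\gtrsim r^2$ is mild in comparison with earlier results, which allow $m<n$ only if $q\gtrsim r^3$. The masks must be independent across frames, so ptychography with a single shifted aperture is not covered. The rank and upper bounds on $\kappa,\mu$ are assumed known. We have not optimized the power of $\ell$.

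\section{Proving Theorem \ref{main}}\label{sec:proof}
\subsection{Lemmas needed for analyzing the GD iterations}
All statements below assume Assumption \ref{incoh} and \eqref{conds}. For a matrix $V$ with $n$ rows, define
\[
\vartheta(V):=\frac1{\sqrt m}\big\|F\diag(\|V_{1:}\|,\dots,\|V_{n:}\|)\big\| .
\]
This quantity is nondecreasing in each row norm, and $\max_j\|V_{j:}\|\le\vartheta(V)\le\|V\|_F$. Let $\theta:=\vartheta((\beta_1,\dots,\beta_n)^{\mathsf T})$ and $\zeta:=\max_k\|z_k\|$. Let $Z_a$ consist of the columns of $Z$ indexed by $\cI_a$.

\begin{lemma}[Illumination]\label{illum}
W.h.p.\ over $S$ and the split, the following hold.
\begin{enumerate}
\item[(a)] $\frac12\|x\|^2\le\|Wx\|^2\le2\|x\|^2$ on $\range(\Xs)$. Also $\sigma_r(Z)^2\ge\sigma^2/2$, $\sigma_r(Z_a)^2\ge\sigma^2/8$, $\|Z\|_F^2\le2\kappa^2r\sigma^2$, and $\zeta^2\le2\kappa^2\mu^2r\sigma^2/q$.
\item[(b)] $\range(Z)$ has an orthonormal basis $U_Z$ with $\|(U_Z)_{j:}\|\le\beta_j$ and $\|(I-\Pi)U_Z\|\le\sqrt2\delta_0$.
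\item[(c)] $\|F\Pi\|^2\le C(s+m\ell)$, $\ \ell^2\theta\le\delta_0$, and $n\zeta^2\le\delta^2m\sigma^2$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix \ref{app:illum}. \end{proof}

From now on we condition on such an $S$ and split, so that only the masks are random. Put
\[
w_k:=A_kz_k,\qquad \cA(H):=[A_1h_1,\dots,A_qh_q],\qquad Q_k(h):=\frac{2}{m\|z_k\|^2}\sum_i\big(\re\,\overline{w_{ik}}(A_kh)_i\big)^2 .
\]
The next lemma says that the linearized problem is well conditioned, apart from the column phases.

\begin{lemma}[Linearization]\label{lin}
W.h.p.\ the following hold.
\begin{enumerate}
\item[(a)] For all $k$: $\|w_k\|_\infty^2\le C\ell\|z_k\|^2$, $\ \|A_kU_Z\|^2\le2m$, and $|\alpha_k-\|z_k\||\le C\delta_0\|z_k\|$.
\item[(b)] $\big\|\sum_k\|z_k\|^2A_k\h A_k\big\|\le2m\|Z\|_F^2$.
\item[(c)] For all $H=MZ+G$ with $M\in\mathbb C^{n\times n}$ and $\range(G)\subseteq\range(Z)$,
\[
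\|\cA(H)\|_F^2\le4m\|H\|_F^2,\qquad \sum_kQ_k(h_k)\ge c\sum_k\min_{\lambda\in\mathbb R}\|h_k-\imath\lambda z_k\|^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix \ref{app:lin}. \end{proof}

The third lemma controls the nonlinear terms. It is uniform, so it applies to iterates that depend on the masks.

\begin{lemma}[Uniform bounds]\label{unif}
W.h.p.\ the following hold.
\begin{enumerate}
\item[(a)] For all $k$ and all $g\in\range(Z)$: $\ \|(|A_kg|-C\ell^2\|g\|)_+\|\le C\ell\theta\sqrt m\|g\|$.
\item[(b)] For all $M\in\mathbb C^{n\times n}$: $\ \sum_k\|(|A_kMz_k|-C\ell^2\|M\|\|z_k\|)_+\|^2\le C\ell^2n\zeta^2\|M\|_F^2$.
\item[(c)] For all $\Delta\in\mathbb C^{n\times r}$ with $\max(\|\Delta\|,\vartheta(\Delta))\le2\delta$, and all $\lambda_1,\dots,\lambda_q\ge0$,
\[
\sum_k\lambda_k\|A_k\Delta\|^2\le C\ell^4\delta^2m\sum_k\lambda_k+C\ell^3n\|\Delta\|_F^2\max_k\lambda_k .
\]
\end{enumerate}
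\end{lemma}
\begin{proof} See Appendix \ref{app:unif}. \end{proof}

\subsubsection{Brief Proof Sketch}
The error $UB-Z$ is the sum of a term $H$ that is linear in the errors of the two factors and a term that is their product. Lemma \ref{unif}(c) makes the product negligible. The function $\psi$ is close to its linearization at every measurement where the error in the field is small. Lemma \ref{unif}(a),(b) show that the remaining measurements carry a small fraction of the energy of $\cA(H)$. The threshold in (b) involves $\|M\|$ and not $\|M\|_F$, which is why a small largest principal angle suffices. Lemma \ref{lin}(c) then shows that the gradient is positively correlated with the error.

\subsection{Proof of Theorem \ref{main}}
The theorem follows from two claims.

\begin{claim}[Initialization]\label{init}
W.h.p., $U^0$ has orthonormal columns, $\|U^0_{j:}\|\le2\beta_j$ for all $j$, and $\|U^0-U_ZO\|\le C\delta_0$ for some unitary $O$. Moreover, $\dist((U^0)\h z_k,b_k^0)\le C\delta_0\|z_k\|$ for all $k$.
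\end{claim}
\begin{proof} See Appendix \ref{app:init}. \end{proof}

The rest of the argument is deterministic. Assume the conclusions of the three lemmas and of Claim \ref{init}. Multiply each $z_k$ by the unit scalar that brings $(U^0)\h z_k$ closest to $b_k^0$. This changes neither $\matdist$ nor the conclusions of the lemmas, and it makes $(b_k^0)\h(U^0)\h z_k$ real. Factor $Z=\Un\Bn$ with
\[
\Un:=U_Z\big((U^0)\h U_Z\big)^{-1},\qquad \Bn:=(U^0)\h Z .
\]
Since $\|(U^0)\h U_ZO-I\|\le C\delta_0$ and $c_2$ is small, Claim \ref{init} and Lemma \ref{lin}(a) give
\begin{equation}\label{truth}
\begin{gathered}
(U^0)\h\Un=I,\qquad \|\Un-U^0\|\le\delta,\qquad \|(\Un-U^0)_{j:}\|\le4\beta_j,\\
\im((b_k^0)\h b_k^\natural)=0,\qquad \|b_k^\natural-b_k^0\|\le\delta\alpha_k,\qquad \|z_k-U^0b_k^0\|\le\delta\|z_k\| .
\end{gathered}
\end{equation}
For iteration $t$, let $\Delta:=U^t-\Un$ and $E:=B^t-\Bn$, and define
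\[
H:=\Delta\Bn+\Un E,\qquad \tau_t:=\|H\|_F,\qquad \cE_t:=\Gamma^2\|\Delta\|_F^2+\|E\|_F^2 .
\]

\begin{claim}[One iteration]\label{step}
For all $t$: $\ \|U^tB^t-Z\|_F\le2\tau_t$, $\ c\tau_t^2\le\cE_t\le C\kappa^2r\tau_t^2$, and $\cE_{t+1}\le\cE_t-c\eta\tau_t^2$.
\end{claim}

By \eqref{truth}, $\cE_0\le2r\delta^2\Gamma^2\le Cr\delta^2\|\Xs\|_F^2$. Claim \ref{step} gives $\cE_t\le\exp(-c\eta t/(\kappa^2r))\cE_0$. Since $\|W^{-1}\|\le1/\delta_0$, we have $\matdist(\Xs,\hat X^t)\le C\sqrt{\cE_t}/\delta_0$. As $\delta/\delta_0$ is a numerical constant, Theorem \ref{main} follows.

\begin{proof}[Proof of Claim \ref{step}]
We drop the index $t$.

\emph{Step 1: What the projections guarantee.}
The three middle operations in $\cP_U$ are Frobenius projections onto convex sets. By \eqref{truth}, each set contains $\Un-U^0$. Hence $\cP_U$ does not increase the distance to $\Un$. Likewise, $\cP_k$ does not increase the distance to $b_k^\natural$.

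The second and third operations multiply on the left by contractions, so $\|U-U^0\|\le\delta$. The third changes row $j$ by at most $2\beta_j\delta$, so $\|(U-U^0)_{j:}\|\le5\beta_j$. With \eqref{truth}, we get
\begin{equation}\label{inv}
(U^0)\h\Delta=0,\quad \|\Delta\|\le2\delta,\quad \vartheta(\Delta)\le9\theta\le\delta,\quad \|e_k\|\le3\delta\|z_k\|,\quad \im((b_k^0)\h e_k)=0 .
\end{equation}
It follows that $(U^0)\h H=E$, so $\|E\|_F\le\tau$ and $\|\Delta\Bn\|_F\le3\tau$. Also $\sigma_r(\Bn)\ge\sigma_r(Z)/\|\Un\|\ge\sigma/2$. Using Lemma \ref{illum}(c),
\begin{equation}\label{Dbound}
\sigma\|\Delta\|_F\le6\tau,\qquad n\zeta^2\|\Delta\|_F^2\le36\,\delta^2m\tau^2 .
\end{equation}
We have $UB-Z=H+\Delta E$, $\|\Bn\|\le\|Z\|_F\le2\Gamma$, and $\Gamma^2\le C\kappa^2r\sigma^2$. These give the first two assertions of the claim.

Next, $(U^0b_k^0)\h h_k=(b_k^0)\h e_k$ is real. By \eqref{truth}, $|\im(z_k\h h_k)|\le\delta\|z_k\|\|h_k\|$, and so $\min_\lambda\|h_k-\imath\lambda z_k\|^2\ge(1-\delta^2)\|h_k\|^2$. Lemma \ref{lin}(c) applies with $M=\Delta(U^0)\h$ and $G=\Un E$. Writing $u:=\cA(H)$, it gives
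\begin{equation}\label{curv}
\|u\|_F\le2\sqrt m\,\tau,\qquad \sum_kQ_k(h_k)\ge c\tau^2 .
\end{equation}

\emph{Step 2: The product term and the large entries.}
Let $u':=\cA(\Delta E)$. Lemma \ref{unif}(c) with $\lambda_k=\|e_k\|^2$, together with \eqref{inv} and \eqref{Dbound}, gives
\begin{equation}\label{bil}
\|u'\|_F\le C\ell^2\delta\sqrt m\,\tau .
\end{equation}
Apply Lemma \ref{unif}(b) to $\Delta b_k^\natural=Mz_k$, and Lemma \ref{unif}(a) to $\Un e_k$. Add $|u'|$ to the two excess terms. The total field error $\tilde u:=u+u'$ then satisfies
\begin{equation}\label{excess}
|\tilde u_{ik}|\le\gamma_k+\chi_{ik},\qquad \gamma_k:=C\ell^2\delta\|z_k\|,\qquad \chi_{ik}\ge0,\qquad \|\chi\|_F\le C\ell^2\delta\sqrt m\,\tau .
\end{equation}

\emph{Step 3: Linearizing the residual.}
For all $w,v\in\mathbb C$,
\begin{equation}\label{scalar}
\big|\psi(w+v,|w|)-2w\re(\overline wv)\big|\le C\min\big(|w|^2|v|,\ |w||v|^2\big).
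\end{equation}
Indeed, both terms on the left have modulus at most $2|w|^2|v|$, which settles the case $|v|\ge|w|/2$. If $|v|<|w|/2$, the minimum in $\psi$ equals $|w+v|-|w|=\re(\overline wv)/|w|+O(|v|^2/|w|)$, and $\phase(w+v)=\phase(w)+O(|v|/|w|)$. Multiplying these expansions gives \eqref{scalar}.

Use \eqref{scalar} with $w=w_{ik}$ and $v=\tilde u_{ik}$. By \eqref{excess}, either $|\tilde u_{ik}|\le2\gamma_k$ or $|\tilde u_{ik}|\le2\chi_{ik}$. The right side of \eqref{scalar} is therefore at most $C(|w_{ik}|\gamma_k|\tilde u_{ik}|+|w_{ik}|^2\chi_{ik})$. Define $\rho^{\rm lin}_{ik}:=2\alpha_k^{-2}w_{ik}\re(\overline{w_{ik}}u_{ik})$. By Lemma \ref{lin}(a),
\[
|\rho_{ik}-\rho^{\rm lin}_{ik}|\le C\big(\ell^{5/2}\delta|\tilde u_{ik}|+\ell\chi_{ik}+\ell|u'_{ik}|\big),\qquad |\rho_{ik}^{\rm lin}|\le C\ell|u_{ik}| .
\]
Since $\ell^3\delta=c_1$, we obtain
\begin{equation}\label{resid}
\|\rho-\rho^{\rm lin}\|_F\le Cc_1\sqrt m\,\tau,\qquad \|\rho\|_F\le C\ell\sqrt m\,\tau .
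\end{equation}

\emph{Step 4: Correlation of the gradient with the error.}
We have $\Delta B+UE=H+2\Delta E$ and $\frac1m\re\langle\rho^{\rm lin},u\rangle=\sum_k\alpha_k^{-2}\|z_k\|^2Q_k(h_k)$. By \eqref{curv}, \eqref{bil} and \eqref{resid},
\begin{equation}\label{corr}
\begin{split}
\re\big(\langle G_U,\Delta\rangle+\langle G_B,E\rangle\big)&=\frac1m\re\langle\rho,u+2u'\rangle\\
&\ge c\tau^2-\frac1m\|\rho-\rho^{\rm lin}\|_F\|u\|_F-\frac2m\|\rho\|_F\|u'\|_F\ge(c-Cc_1)\tau^2 .
\end{split}
\end{equation}
For small $c_1$, the right side is at least $c\tau^2/2$.

\emph{Step 5: Size of the gradient.}
Let $\|N\|_F=1$. Using $\|b_k\|\le2\|z_k\|$ and Lemma \ref{lin}(b),
\[
|\langle G_U,N\rangle|\le\frac{\|\rho\|_F}m\Big(\sum_k\|b_k\|^2\|A_kN\|_F^2\Big)^{1/2}\le C\Gamma\frac{\|\rho\|_F}{\sqrt m}.
\]
Also $\|G_B\|_F^2\le2m^{-2}\sum_k(\|A_k\Un\|^2+\|A_k\Delta\|^2)\|\rho_k\|^2$, and $\|A_k\Un\|^2\le Cm$. Since $|\psi(\cdot,y)|\le2y^3$, we have $\|\rho_k\|^2\le C\ell^2m\zeta^2$. Apply Lemma \ref{unif}(c) with $\lambda_k=\|\rho_k\|^2$, and then \eqref{Dbound}. This gives
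\begin{equation}\label{size}
\Gamma^{-2}\|G_U\|_F^2+\|G_B\|_F^2\le C\|\rho\|_F^2/m+C\ell^5\delta^2\tau^2\le C\ell^2\tau^2 .
\end{equation}
By Step 1, $\cE_{t+1}\le\Gamma^2\|\Delta-\eta\Gamma^{-2}G_U\|_F^2+\|E-\eta G_B\|_F^2$. Expanding, and using \eqref{corr} and \eqref{size}, we get $\cE_{t+1}\le\cE_t-c\eta\tau^2+C\eta^2\ell^2\tau^2$. Since $\eta\ell^2=c_3$ is small, the claim follows.
\end{proof}

\section{Stability guarantee for noisy Fourier LRPR}\label{sec:noise}
Suppose now that
\[
y_k=\big(|A_kWx_k^\star|+\nu_k\big)_+,\qquad k\in[q],
\]
where $\nu=[\nu_1,\dots,\nu_q]$ is real. We assume that, given $S$, the pairs $(D_k,\nu_k)$ are independent across $k$ and independent of the algorithm's coins. The noise may be biased, and it may depend arbitrarily on its own frame and mask.

\begin{theorem}[Stability]\label{noisy}
In the setting of Theorem \ref{main}, suppose that $\|\nu_k\|_\infty\le\epsilon_0\|x_k^\star\|$ for all $k$, where $\epsilon_0=c/(\kappa^2r\ell^4)$. Then, with probability at least $1-(nq)^{-10}$, for all $T\ge\kappa^2r\ell^2$,
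\[
\matdist\Big(\Xs,\ \frac1T\sum_{t=T}^{2T-1}\hat X^t\Big)\le C\exp\Big(-\frac{cT}{\kappa^2r\ell^2}\Big)\|\Xs\|_F+C\ell^4\frac{\|\nu\|_F}{\sqrt m}.
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:noise}. \end{proof}

The noise-free data have Frobenius norm of order $\sqrt m\|\Xs\|_F$. The limiting relative error is thus at most $C\ell^4$ times the relative noise level, with no factor of $r$, $\kappa$ or $\mu$. In particular, dimming most of the pixels costs only logarithmic factors in this bound. The restriction on $\epsilon_0$ comes from the initialization.

\section{Conclusions}\label{sec:conc}
We showed that a low rank sequence of images can be recovered efficiently and stably from one coded diffraction pattern per frame, read at any fixed set of detector pixels. With two-level illumination and $r$ up to about $\sqrt{\min(n,q)}$, the number of measurements matches the number of unknowns up to logarithmic factors. It would be interesting to remove this restriction on the rank, and to replace the independent masks by shifts of a single mask.

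\begin{thebibliography}{99}
\bibitem{cdp} E. J. Cand\`es, X. Li, and M. Soltanolkotabi, ``Phase retrieval from coded diffraction patterns,'' \emph{Appl. Comput. Harmon. Anal.}, 2015.
\bibitem{gkk} D. Gross, F. Krahmer, and R. Kueng, ``Improved recovery guarantees for phase retrieval from coded diffraction patterns,'' \emph{Appl. Comput. Harmon. Anal.}, 2017.
\bibitem{vne} N. Vaswani, S. Nayer, and Y. C. Eldar, ``Low rank phase retrieval,'' \emph{IEEE Trans. Signal Process.}, 2017.
\bibitem{nnv} S. Nayer, P. Narayanamurthy, and N. Vaswani, ``Provable low rank phase retrieval,'' \emph{IEEE Trans. Inf. Theory}, 2020.
\bibitem{nv21} S. Nayer and N. Vaswani, ``Sample-efficient low rank phase retrieval,'' \emph{IEEE Trans. Inf. Theory}, 2021; arXiv:2006.06198.
\bibitem{ptych} G. Jagatap, Z. Chen, S. Nayer, C. Hegde, and N. Vaswani, ``Sample efficient Fourier ptychography for structured data,'' \emph{IEEE Trans. Comput. Imaging}, 2020.
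\bibitem{cr} E. J. Cand\`es and B. Recht, ``Exact matrix completion via convex optimization,'' \emph{Found. Comput. Math.}, 2009.
\bibitem{nv23} S. Nayer and N. Vaswani, ``Fast and sample-efficient federated low rank matrix recovery from column-wise linear and quadratic projections,'' \emph{IEEE Trans. Inf. Theory}, 2023; arXiv:2102.10217.
\bibitem{hl} G. Huang and S. Li, ``PhaseLift for coded diffraction patterns: Optimal sampling rate,'' arXiv:2608.02450, 2026.
\bibitem{cjwx} J.-F. Cai, Z. Jin, T. Wu, and R. Xia, ``Stable recovery and benign overparameterized landscapes for phase retrieval from coded diffraction patterns,'' arXiv:2609.30825, 2026.
\bibitem{ar} A. Ahmed and J. Romberg, ``Compressive sampling of ensembles of correlated signals,'' arXiv:1501.06654.
\bibitem{sljr} R. S. Srinivasa, K. Lee, M. Junge, and J. Romberg, ``Decentralized sketching of low rank matrices,'' \emph{NeurIPS}, 2019.
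\bibitem{br} S. Bahmani and J. Romberg, ``Efficient compressive phase retrieval with constrained sensing vectors,'' \emph{NeurIPS}, 2015.
\bibitem{jh} G. Jagatap and C. Hegde, ``Sample-efficient algorithms for recovering structured signals from magnitude-only measurements,'' \emph{IEEE Trans. Inf. Theory}, 2019.
\bibitem{kmssz} F. Krzakala, M. M\'ezard, F. Sausset, Y. F. Sun, and L. Zdeborov\'a, ``Statistical-physics-based reconstruction in compressed sensing,'' \emph{Phys. Rev. X}, 2012.
\bibitem{cw} Y. Chen and M. J. Wainwright, ``Fast low-rank estimation by projected gradient descent: General statistical and algorithmic guarantees,'' arXiv:1509.03025.
\bibitem{raf} G. Wang, G. B. Giannakis, Y. Saad, and J. Chen, ``Phase retrieval via reweighted amplitude flow,'' \emph{IEEE Trans. Signal Process.}, 2018.
\bibitem{pisier} G. Pisier, ``Probabilistic methods in the geometry of Banach spaces,'' \emph{Lecture Notes in Math.}, vol. 1206, 1986.
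\bibitem{aw} R. Adamczak and P. Wolff, ``Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order,'' \emph{Probab. Theory Related Fields}, 2015.
\bibitem{rv} M. Rudelson and R. Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' \emph{Comm. Pure Appl. Math.}, 2008.
\bibitem{kmr} F. Krahmer, S. Mendelson, and H. Rauhut, ``Suprema of chaos processes and the restricted isometry property,'' \emph{Comm. Pure Appl. Math.}, 2014.
\bibitem{hw} M. Huang and T. Wang, ``The Gauss--Newton method for phase retrieval from coded diffraction patterns,'' arXiv:2610.18021, 2026.
\bibitem{tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, 2012.
\bibitem{versh} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{dk} C. Davis and W. M. Kahan, ``The rotation of eigenvectors by a perturbation. III,'' \emph{SIAM J. Numer. Anal.}, 1970.
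\end{thebibliography}

\appendices
\renewcommand\thetheorem{\Alph{section}.\arabic{theorem}}

\section{Proofs of the lemmas}\label{app:lemmas}
We use four standard facts. For the last two, write a mask entry as $e^{2\pi\imath\Phi(g)}$, where $g$ is a standard real Gaussian and $\Phi$ is its distribution function. This map has derivative of modulus at most $\sqrt{2\pi}$.

\begin{enumerate}
\item[(F1)] (Matrix Bernstein \cite{tropp}.) Let $M_k$ be independent positive semidefinite matrices of dimension at most $2nq$, with $\|M_k\|\le R$ and $\|\sum_k\Ex M_k\|\le K$. Then $\|\sum_k(M_k-\Ex M_k)\|\le C(\sqrt{RK\ell}+R\ell)$, both w.h.p.\ and in expectation.
\item[(F2)] (Matrix Gaussian series \cite{tropp}.) Let $\xi_j$ be independent standard complex Gaussians, and let $M_j$ be fixed matrices with both dimensions at most $n$. For $p\ge\ell$,
\[
\Big\|\sum_j\xi_jM_j\Big\|_{L_p}\le C\sqrt p\,\max\Big(\Big\|\sum_jM_jM_j\h\Big\|,\Big\|\sum_jM_j\h M_j\Big\|\Big)^{1/2}.
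\]
\item[(F3)] (Gaussian concentration \cite{versh}.) If a real function $f$ of the mask entries is $\Lambda$-Lipschitz, then $\Pr(f>\Ex f+C\Lambda\lambda)\le e^{-\lambda^2}$ for $\lambda>0$.
\item[(F4)] Let $d$ be the diagonal of a mask and $\xi$ an independent standard complex Gaussian vector. Let $f$ be a matrix-valued polynomial on $\mathbb C^n\cong\mathbb R^{2n}$, with differential $f'$. For $p\ge1$, $\|f(d)-\Ex f(d)\|_{L_p}\le C\|f'(d)[\xi]\|_{L_p}$.
\end{enumerate}
To see (F4), recall the Maurey--Pisier inequality \cite{pisier}: $\|\phi(g)-\Ex\phi(g)\|_{L_p}\le\frac\pi2\|\phi'(g)[g']\|_{L_p}$ for smooth $\phi$ with values in a normed space and independent standard real Gaussian vectors $g,g'$. Apply it to $\phi(g)=f(d(g))$. Given $g$, the direction in which $f$ is differentiated is a centered Gaussian vector in $\mathbb R^{2n}$ with covariance at most $2\pi I$. Adding a conditionally independent centered Gaussian vector makes the covariance exactly $2\pi I$. By Jensen's inequality, this can only increase the $L_p$ norm.

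We also use the following identity, valid for fixed $V$ and fixed $v\in\mathbb C^m$:
\begin{equation}\label{second}
\Ex\|V\h A_k\h v\|^2=\sum_j\|V_{j:}\|^2|(F\h v)_j|^2\le m\,\vartheta(V)^2\|v\|^2 .
\end{equation}
It remains true if the mask entries are replaced by standard complex Gaussians, or $F$ by $\overline F$.

\subsection{Proof of Lemma \ref{illum}}\label{app:illum}
The matrix $\frac ns(\Us)\h\Pi\Us$ has mean $I$, and is a sum of independent positive semidefinite terms of norm at most $\mu^2r/s\le1/L$. By (F1), $K:=(\Us)\h W^2\Us$ lies between $I/2$ and $2I$ w.h.p. Let $v_k:=(\Vs_{k:})\h$. Since $\|v_k\|^2\le\mu^2r/q\le1/L$, (F1) also gives $\sum_{k\in\cI_a}v_kv_k\h\succeq I/4$. This proves (a). For (b), take $U_Z=W\Us K^{-1/2}$, and note that $(I-\Pi)W=\delta_0(I-\Pi)$.

The matrix $F\Pi F\h$ has mean $sI$, and is a sum of independent positive semidefinite terms of norm at most $m$. By (F1), $\|F\Pi\|^2\le C(s+m\ell)$. Hence
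\[
\theta^2=\frac{2\mu^2r}{nm}\|FW^2F\h\|\le C\mu^2r\Big(\frac1m+\frac\ell s\Big)\le\frac{C}{C_0\ell^{10}},\qquad \frac{n\zeta^2}{m\sigma^2}\le\frac{2\kappa^2\mu^2nr}{mq}\le\frac2L .
\]
For large $C_0$, this gives (c). \qed

\subsection{Concentration within one diffraction pattern}
Call a matrix $V$ with $n$ rows and at most $r$ columns \emph{flat} if $\|V\|\le1$ and $\vartheta(V)\le2\theta$. The matrix $U_Z$ and all unit vectors in its range are flat.

\begin{lemma}\label{oneframe}
Let $A=FD$ for a random mask $D$. Fix a flat unit vector $x$, a flat matrix $V$, and a $V'$ that is either flat or an arbitrary unit vector. Put $w=Ax$ and
\[
T_0=\tfrac1m(AV)\h AV',\quad T_1=\tfrac1m(AV)\h\diag(|w|^2)AV',\quad T_2=\tfrac1m(AV)\h\diag(w^2)\overline{AV'} .
\]
Then
\begin{equation}\label{means}
\Ex T_0=V\h V',\quad \Ex T_1=V\h\big(I+xx\h-\diag(|x|^2)\big)V',\quad \Ex T_2=V\h\big(2xx^{\mathsf T}-\diag(x^2)\big)\overline{V'} .
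\end{equation}
Each of the three matrices satisfies $\|T-\Ex T\|_{L_p}\le Cp^2\theta$ for $p\ge\ell$. In particular, $\|T-\Ex T\|\le C\delta_0$ w.h.p.\ and in $L_2$.
\end{lemma}
\begin{proof}
Each row of $A$ has independent entries that are uniform on the circle. Expanding the products gives \eqref{means}; this does not use flatness. The last sentence of the lemma follows from the moment bound with $p=C\ell$, Markov's inequality, and $\ell^2\theta\le\delta_0$.

\emph{A bilinear bound.} Let $\xi,\xi'$ be independent standard complex Gaussian vectors, let $F_1,F_2\in\{F,\overline F\}$, and let $\Psi$ be a fixed $m\times m$ matrix. We show that
\begin{equation}\label{bilinear}
N:=\tfrac1m(F_1\diag(\xi)V)\h\,\Psi F_2\diag(\xi')V'\quad\text{satisfies}\quad \|N\|_{L_p}\le Cp\,\theta\|\Psi\| .
\end{equation}
Put $G=F_1\diag(\xi)V$ and $M=G\h\Psi F_2/m$. By (F2), $\|G\|_{L_p}\le C\sqrt{pm}\max(\|V\|,\vartheta(V))\le C\sqrt{pm}$. By \eqref{second}, each column of $M$ is a Gaussian vector with second moment at most $4\theta^2\|\Psi\|^2$. Let $\Lambda$ be the largest column norm of $M$. Since $n^{1/p}\le e$, we get $\|\Lambda\|_{L_p}\le C\sqrt p\,\theta\|\Psi\|$.

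Condition on $\xi$, and apply (F2) to $N=M\diag(\xi')V'$. The square roots of the two variance parameters are at most $\Lambda$ and $\|M\diag(\|V'_{j:}\|)\|$. If $V'$ is a unit vector, the latter is at most $\Lambda$, as is seen by passing to the Frobenius norm. If $V'$ is flat, it is at most $2\theta\|\Psi\|\|G\|/\sqrt m$. Taking the $L_p$ norm over $\xi$ proves \eqref{bilinear}.

\emph{Decoupling.} Let $T$ be $T_1$ or $T_2$. It is a real-multilinear function of four vectors, evaluated at $(d,d,d,d)$. For $J\subseteq\{1,2,3,4\}$, let $T^J$ be obtained by putting independent standard complex Gaussian vectors in the slots in $J$. Apply (F4) conditionally on these vectors. This gives
\[
\|T^J-\Ex_dT^J\|_{L_p}\le C\sum_{a\notin J}\|T^{J\cup\{a\}}\|_{L_p}.
\]
Iterating, $\|T-\Ex T\|_{L_p}\le C\sum_{J\ne\emptyset}\|\Ex_dT^J\|_{L_p}$. The terms with $|J|$ odd vanish, because $d$ and $-d$ have the same law.

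If $|J|=4$, then $T^J$ has the form \eqref{bilinear}, with $\Psi$ diagonal and independent of $\xi,\xi'$. Each diagonal entry is a product of two standard complex Gaussians, so $\|\Psi\|_{L_p}\le Cp$. This term is at most $Cp^2\theta$.

Let $|J|=2$. Write $T^J$ as an average over the rows $i$ of a product of four factors. The expectation of the two factors containing $d$ does not depend on $i$, because $|F_{ij}|=1$. Up to conjugation, it is one of $0$, $1$, $V\h x$, $x\h V'$, $V\h V'$, and all of these have norm at most one. It multiplies the average of the other two factors. That average has the form \eqref{bilinear}, with $\Psi=I$ and with the pair of matrices equal, up to conjugation, to $(V,V')$, $(x,V')$, $(V,x)$ or $(x,x)$. These terms are at most $Cp\theta$.

For $T_0$, the same argument has two slots and leaves only \eqref{bilinear}.
\end{proof}

\subsection{Proof of Lemma \ref{lin}}\label{app:lin}
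The first bound in (a) follows from (F3), since $|w_{ik}|$ is $\|z_k\|$-Lipschitz and has mean at most $\|z_k\|$. The other two follow from Lemma \ref{oneframe} for $T_0$ with $V=V'=U_Z$. In (b), the mean is $m\|Z\|_F^2I$, and each term has norm at most $n\zeta^2\le2\delta^2m\|Z\|_F^2$. So (F1) applies. It remains to prove (c).

\emph{One frame.} Fix $k$, and let $x=z_k/\|z_k\|$, so that $\|x\|_\infty\le\theta$. Put $w=A_kx$. The real symmetric bilinear form associated with $Q_k$ is
\[
Q_k(g,h)=\tfrac1m\re\big[(A_kg)\h\diag(|w|^2)A_kh+(A_kg)\h\diag(w^2)\overline{A_kh}\,\big].
\]
Let $\mathcal R_k:=\{g\in\range(Z):\im(x\h g)=0\}$. By \eqref{means}, $\Ex Q_k(g)\ge(1-2\theta^2)\|g\|^2$ on $\mathcal R_k$. Let $\cG_k$ be the event that $\|w\|_\infty^2\le C\ell$ and $Q_k(g)\ge\|g\|^2/2$ for all $g\in\mathcal R_k$. It depends only on $D_k$. It holds w.h.p., by Lemma \ref{oneframe} with $V=V'=U_Z$. On $\cG_k$, define
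\[
\tilde Q_k(h):=\min_{g\in\mathcal R_k}Q_k(h+g).
\]
This is a real quadratic form (a Schur complement), with $0\le\tilde Q_k\le Q_k$.

Fix a unit vector $h\perp\range(Z)$. By \eqref{means}, $|\Ex Q_k(h)-1|\le2\theta^2$. Apply Lemma \ref{oneframe} with $V=U_Z$ and $V'=h$. In this case $\|\Ex T_1\|,\|\Ex T_2\|\le\theta^2$. Thus $\Xi:=\sup\{|Q_k(g,h)|:g\in\mathcal R_k,\ \|g\|=1\}$ satisfies $\Ex\Xi^2\le C\delta_0^2$. On $\cG_k$ we have $\tilde Q_k(h)\ge Q_k(h)-2\Xi^2$. Also $Q_k(h)\le2n^2$ always. Therefore
\begin{equation}\label{schur}
\Ex[1_{\cG_k}\tilde Q_k(h)]\ge1-2\theta^2-2n^2\Pr(\cG_k^c)-C\delta_0^2\ge\tfrac12 .
\end{equation}

\emph{All frames.} Consider the real vector space of $n\times r$ matrices $N$ with $U_Z\h N=0$. Recall that $v_k=(\Vs_{k:})\h$, so $\sum_k\|Nv_k\|^2=\|N\|_F^2$. Each of the quadratic forms
\[
1_{\cG_k}\tilde Q_k(Nv_k),\qquad 1_{\cG_k}Q_k(Nv_k),\qquad \tfrac1m\|A_kNv_k\|^2
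\]
is positive semidefinite, depends only on $D_k$, and has norm at most $C\ell\frac nm\frac{\mu^2r}q\le C\ell/L$. The sums of their means are at most $2\|N\|_F^2$. The first sum is at least $\|N\|_F^2/2$ by \eqref{schur}, and the third equals $\|N\|_F^2$. By (F1), w.h.p.\ all $\cG_k$ hold and, for all $N$,
\begin{equation}\label{three}
\sum_k\tilde Q_k(Nv_k)\ge\tfrac14\|N\|_F^2,\qquad \sum_kQ_k(Nv_k)\le3\|N\|_F^2,\qquad \sum_k\|A_kNv_k\|^2\le2m\|N\|_F^2 .
\end{equation}
Now let $H=MZ+G$. Since $Z=W\Us\Sigma^\star(\Vs)\h$, we can write $h_k=Nv_k+g_k+\imath\lambda_kz_k$, with $N$ as above, $g_k\in\mathcal R_k$ and $\lambda_k\in\mathbb R$. The upper bound in (c) follows from \eqref{three} and (a).

Adding $\imath\lambda z_k$ does not change $Q_k$. Hence $\mathcal Q:=\sum_kQ_k(h_k)\ge\|N\|_F^2/4$, and
\[
\tfrac12\sum_k\|g_k\|^2\le\sum_kQ_k(g_k)\le2\mathcal Q+2\sum_kQ_k(Nv_k)\le26\mathcal Q .
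\]
So $\sum_k\|Nv_k+g_k\|^2\le56\mathcal Q$, which gives the lower bound. \qed

\subsection{A uniform bound on large measurements}
\begin{lemma}\label{peaks}
Let $\cT$ be a fixed compact set of $n\times q$ matrices whose columns have norm at most one. For $P\in\mathbb C^{m\times q}$, put $f(P):=\sup_{H\in\cT}|\langle P,\cA(H)\rangle|$. Suppose that $\Ex f(P)\le\Lambda\|P\|_F$ for each fixed $P$. Then w.h.p.
\[
\sup_{H\in\cT}\big\|(|\cA(H)|-C\ell^2)_+\big\|_F\le C\ell\Lambda .
\]
\end{lemma}
\begin{proof}
Define the norm $\|P\|_\diamond:=(\sum_k\|F\h p_k\|_\infty^2)^{1/2}\le\|P\|_1$. We have
\[
\langle P,\cA(H)\rangle=\sum_{k,j}\overline{(F\h p_k)_j}\,(D_k)_{jj}H_{jk}.
\]
Thus $f(P)$ is a $\|P\|_\diamond$-Lipschitz function of the mask entries, and $f(P)\le\sqrt{nq}\|P\|_\diamond$. By (F3), for fixed $P$,
\begin{equation}\label{fixedP}
\Pr\big(f(P)>\Lambda\|P\|_F+C\lambda\|P\|_\diamond\big)\le e^{-\lambda^2}.
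\end{equation}

\emph{Covering.} Fix an integer $J\in[mq]$, and let $\mathcal V:=\{P:\|P\|_F\le1,\ \|P\|_1\le\sqrt J\}$. Call an \emph{atom} the zero matrix, or a matrix with a single nonzero entry from $\{\pm1,\pm\imath\}$. If $P\in\mathcal V$, then $P/\sqrt{2J}$ is the mean of a random atom. Draw $K$ independent copies $R_1,\dots,R_K$ of it, and independent signs $\varepsilon_a$. Given the atoms, suppose that $K_k$ of them have their nonzero entry in column $k$. The maximal inequality for $n$ sub-Gaussian sums gives
\[
\Ex_\varepsilon\Big\|\sum_a\varepsilon_aR_a\Big\|_\diamond^2\le C\ell\sum_kK_k\le C\ell K .
\]
By symmetrization, some average of $K$ atoms is within $C\sqrt{\ell/K}$ of $P/\sqrt{2J}$. Take $K=4^t$, and move the centers into $\mathcal V$ at the cost of doubling the radius. We obtain a net in $\mathcal V$ with $\|\cdot\|_\diamond$-radius $C2^{-t}\sqrt{J\ell}$ and at most $(4mq+1)^{4^t}\le e^{C4^t\ell}$ points.

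\emph{Chaining.} Let $P^{(t)}$ be a nearest point to $P$ in net $t$, let $P^{(-1)}=0$, and let $t_*=\lceil\log_2\sqrt{nq}\rceil$. There are at most $e^{C4^t\ell}$ differences $P^{(t)}-P^{(t-1)}$. Each has Frobenius norm at most $2$ and $\|\cdot\|_\diamond$-norm at most $C2^{-t}\sqrt{J\ell}$. Use \eqref{fixedP} with $\lambda=C2^t\sqrt\ell$, and take a union bound. W.h.p., for all $t\le t_*$ and all $J$, the value of $f$ on every such difference is at most $2\Lambda+C\ell\sqrt J$. Also $f(P-P^{(t_*)})\le C\sqrt{J\ell}$ always. Since $f$ is a seminorm and $t_*\le C\ell$, we get $f\le C\ell\Lambda+C\ell^2\sqrt J$ on $\mathcal V$.

For $\|P\|_F=1$, choose $J=\lceil\|P\|_1^2\rceil\le2\|P\|_1^2$. By homogeneity,
\begin{equation}\label{allP}
f(P)\le C\ell\Lambda\|P\|_F+C'\ell^2\|P\|_1\qquad\text{for all }P .
\end{equation}

\emph{Duality.} Given $H\in\cT$, let $P$ have the phases of $\cA(H)$ and the magnitudes $(|\cA(H)|-C'\ell^2)_+$. Then $\langle P,\cA(H)\rangle=\|P\|_F^2+C'\ell^2\|P\|_1$. Comparing with \eqref{allP} gives $\|P\|_F\le C\ell\Lambda$.
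\end{proof}

\subsection{Proof of Lemma \ref{unif}}\label{app:unif}
We apply Lemma \ref{peaks} to polynomially many sets $\cT$.

(a) Let $\cT$ consist of the matrices whose column $k$ lies in the unit ball of $\range(Z)$ and whose other columns vanish. Then $f(P)=\|U_Z\h A_k\h p_k\|$. By \eqref{second}, we can take $\Lambda=\theta\sqrt m$.

(b) Let $o_k:=U_Z\h z_k/\|z_k\|$, a unit vector. For $K\in[r]$, take
\[
\cT=\{N[o_1,\dots,o_q]:\ \|N\|\le1,\ \|N\|_F^2\le K\}.
\]
Then $f(P)\le\sqrt K\|\sum_kA_k\h p_ko_k\h\|_F$. The summands are independent and centered, and $\|A_k\h p_k\|^2=n\|p_k\|^2$. So we can take $\Lambda=\sqrt{Kn}$. If $MU_Z=0$, there is nothing to prove. Otherwise, use $N=MU_Z/\|MU_Z\|$ and $K=\lceil\|N\|_F^2\rceil\le2\|N\|_F^2$. Multiplying column $k$ by $\|MU_Z\|\|z_k\|$ gives (b).

(c) For $J\in[q]$ and $K\in[r]$, let $\cT$ consist of the products $NR$ such that $\|N\|\le1$, $\vartheta(N)\le1$, $\|N\|_F^2\le K$, and $R\in\mathbb C^{r\times q}$ has at most $J$ nonzero columns, each of norm at most one. Fix $P$ with $\|P\|_F=1$, and put
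\[
\omega_k:=\|p_k\|^2+1/J,\qquad G:=\sum_k\omega_k^{-1}A_k\h p_kp_k\h A_k,\qquad G_0:=\Ex G+n\ell I .
\]
Any $J$ of the $\omega_k$ sum to at most $2$. By the Cauchy--Schwarz inequality,
\[
f(P)^2\le2\sup_N\tr(N\h GN)\le2\|G_0^{-1/2}GG_0^{-1/2}\|\sup_N\tr(N\h G_0N).
\]
By \eqref{second} and $\omega_k\ge1/J$, the last supremum is at most $mJ+n\ell K$. The summands of $G_0^{-1/2}GG_0^{-1/2}$ have norm at most $1/\ell$, and its mean has norm at most one. By (F1), its expected norm is at most $C$. So we can take $\Lambda=C\sqrt{mJ+n\ell K}$.

Let $\mathcal J$ be any set of $J$ frames. For $k\in\mathcal J$, let column $k$ of $R$ be a top right singular vector of $A_kN$, and let the other columns vanish. The matrix $\cA(NR)$ has at most $mJ$ nonzero entries. Lemma \ref{peaks} therefore gives
\[
\sum_{k\in\mathcal J}\|A_kN\|^2\le C\ell^4mJ+C\ell^3nK .
\]
For $\Delta\ne0$, take $N=\Delta/\max(\|\Delta\|,\vartheta(\Delta))$. Then $1\le\|N\|_F^2\le r$, and we can take $K=\lceil\|N\|_F^2\rceil$. Thus
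\[
\sum_{k\in\mathcal J}\|A_k\Delta\|^2\le C\ell^4\delta^2m|\mathcal J|+C\ell^3n\|\Delta\|_F^2 .
\]
Apply this with $\mathcal J=\{k:\lambda_k>a\}$, and integrate over $a\in[0,\max_k\lambda_k]$. \qed

\section{Proof of Claim \ref{init}}\label{app:init}
We use the Davis--Kahan theorem \cite{dk} in the following form. Suppose that the top $r$ eigenvalues of a Hermitian matrix are separated from the rest by a gap $\gamma$. Then a Hermitian perturbation of norm $\varepsilon$ changes an orthonormal basis of the top eigenspace by at most $C\varepsilon/\gamma$ in operator norm, up to a unitary change of basis.

\subsection{The subspace}
By \eqref{means},
\[
\Ex Y^{(a)}=\|Z_a\|_F^2\,\Pi+\Pi Z_aZ_a\h\Pi-\Pi\diag\big(\|(Z_a)_{j:}\|^2\big).
\]
Since $W_{jj}^2\le n/s$, the last term has norm at most $\kappa^2\mu^2r\sigma^2/s\le\sigma^2/L$. By Lemma \ref{illum}, the sum of the first two terms has top eigenspace $\range(\Pi U_Z)$, with gap at least $(1-2\delta_0^2)\sigma^2/8$.

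Replace $y_{ik}^2$ by $\min(y_{ik}^2,C\ell\|z_k\|^2)$. W.h.p.\ this does not change $Y^{(a)}$. By (F3), it changes the mean by at most
\[
\frac nm\sum_{i,k}\Ex\big(y_{ik}^2-C\ell\|z_k\|^2\big)_+\le(nq)^{-5}\|Z\|_F^2\le\sigma^2/L .
\]
After this truncation, the term belonging to a frame has norm at most
\[
C\ell\zeta^2\|F\Pi\|^2/m\le R:=C\ell^2\zeta^2(s+m)/m .
\]
The mean of the sum has norm at most $K:=4\kappa^2r\sigma^2$. By \eqref{conds}, $RK\ell\le C\ell^3\sigma^4/L$ and $R\ell\le C\ell^3\sigma^2/L$. So (F1) gives, w.h.p.,
\begin{equation}\label{Ybound}
\big\|Y^{(a)}-\|Z_a\|_F^2\,\Pi-\Pi Z_aZ_a\h\Pi\big\|\le\delta_0\sigma^2 .
\end{equation}
The Davis--Kahan theorem and Lemma \ref{illum}(b) give $\|\tilde U-U_ZO\|\le C\delta_0$ for a unitary $O$. The matrix $U_ZO$ is feasible for the convex program in Algorithm \ref{alg}. Hence $\|\check U-U_ZO\|\le C\delta_0$ as well, and the singular values of $\check U$ are within $C\delta_0$ of one. It follows that $U^{(a)}$ is well defined, that its rows have norms at most $2\beta_j$, and that $\|U^{(a)}-U_ZO\|\le C\delta_0$.

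\subsection{The columns}
Let $k\in\cI_a$, $V=U^{(3-a)}$ and $x=z_k/\|z_k\|$. Condition on the data of the other half, and assume that $V$ has the properties just proved. Then $V$ is flat and $D_k$ is still a random mask. Lemma \ref{oneframe} gives, w.h.p.,
\begin{equation}\label{Ykbound}
\big\|Y_k/\|z_k\|^2-I-(V\h x)(V\h x)\h\big\|\le C\delta_0,\qquad \|A_kV\|^2\le2m .
\end{equation}
Also $\|x-VV\h x\|\le C\delta_0$. The Davis--Kahan theorem, for the top eigenvector, gives $\dist(x,Vg_k)\le C\delta_0$. By Lemma \ref{lin}(a), $\dist(z_k,\alpha_kVg_k)\le C\delta_0\|z_k\|$. Multiplying by $(U^0)\h$ completes the proof. \qed

\section{Proof of Theorem \ref{noisy} for noisy Fourier LRPR}\label{app:noise}
Apart from the bound on $\alpha_k$, Lemmas \ref{illum}--\ref{unif} do not involve the noise. We have $|y_{ik}-|w_{ik}||\le|\nu_{ik}|\le\sqrt2\epsilon_0\|z_k\|$. The noise thus changes $\alpha_k$ by at most $\delta_0\|z_k\|$, and Lemma \ref{lin}(a) remains valid. In addition,
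\[
y_{ik}^2\le C\ell\|z_k\|^2,\qquad \big|y_{ik}^2-|w_{ik}|^2\big|\le C\sqrt\ell\,\epsilon_0\|z_k\|^2 .
\]

\subsection{Initialization}
By Lemma \ref{lin}(b), the noise changes $Y^{(a)}$ by at most $C\sqrt\ell\epsilon_0\|Z\|_F^2\le\delta_0\sigma^2$ in norm. So \eqref{Ybound} holds with twice its right side. By the independence assumption, $D_k$ is still independent of the other half of the data. Hence \eqref{Ykbound} holds for the matrix $Y_k$ formed from the noise-free magnitudes and the computed $V$. By the second bound in \eqref{Ykbound}, the noise changes $Y_k/\|z_k\|^2$ by at most $C\sqrt\ell\epsilon_0\le\delta_0$. Claim \ref{init} therefore holds as stated.

\subsection{Iterations}
For $y\ge0$, the function $y\mapsto\psi(u,y)$ is continuous and piecewise smooth, with derivative of modulus at most $6y^2$. So $\rho$ differs by at most $C\ell\|\nu\|_F$, in Frobenius norm, from the residual computed with $|w_{ik}|$ in place of $y_{ik}$ and the same $\alpha_k$. Steps 1--3 in the proof of Claim \ref{step} apply unchanged to the latter residual.

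Put $\nu_*:=\|\nu\|_F/\sqrt m$. The lower bound \eqref{corr} decreases by at most $C\ell\nu_*\tau$. The first inequality in \eqref{size} holds for the noisy residual, and its right side is now at most $C\ell^2(\tau^2+\nu_*^2)$. By Young's inequality,
\begin{equation}\label{noisyrec}
\cE_{t+1}\le\cE_t-c\eta\tau_t^2+C\eta\ell^2\nu_*^2 .
\end{equation}
Since $\cE_t\le C\kappa^2r\tau_t^2$, this gives
\[
\cE_T\le e^{-c\eta T/(\kappa^2r)}\cE_0+C\kappa^2r\ell^2\nu_*^2 .
\]
Now sum \eqref{noisyrec} over $T\le t<2T$. Using $\eta T\ge c_3\kappa^2r$ and $\cE_0\le Cr\delta^2\|\Xs\|_F^2$,
\[
\frac1T\sum_{t=T}^{2T-1}\tau_t^2\le\frac{C\cE_T}{\eta T}+C\ell^2\nu_*^2\le C\delta^2e^{-cT/(\kappa^2r\ell^2)}\|\Xs\|_F^2+C\ell^2\nu_*^2 .
\]
The column phases of $Z$ were fixed once, before the iterations, and $\|\hat X^t-W^{-1}Z\|_F\le2\tau_t/\delta_0$ for every $t$. Convexity of the norm and $1/\delta_0\le C\ell^3$ now give the theorem. \qed

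\end{document}
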